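# Output-Feedback Control of Bounded Jacobian Discrete-Time Systems via Jacobian Freezing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider known, time-invariant discrete-time plants whose dynamics and observations have Jacobians in a compact convex set, with known bounds on the initial state and the noise. Kalman's conjecture, which infers stability of such a plant from stability of the constant linear models in the set, is false. We prove counterparts of it for controller design. If all constant models are controllable and detectable, then every piecewise affine plant admits an output feedback under which guaranteed state intervals converge exponentially to a neighborhood of the origin proportional to the noise bound. The optimal worst-case rate is that of the worst linear model. For arbitrary Lipschitz plants we assume a stronger controllability condition, on products of state matrices. Detectability of the constant models is then necessary and sufficient for every plant to admit a controller that keeps the state bounded, although convergence can be impossible. The controllers steer the plant along trajectories on which its Jacobian is nearly constant. They succeed on plants that have no interval observer valid for all inputs.

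## I. Introduction

Nonlinear models often come with simple bounds on their Jacobians, and their noise is often known only to lie in an interval. A basic question is what these bounds must satisfy for the plant to be controllable from noisy measurements. An obvious requirement is that the linear plants within the bounds be stabilizable and detectable. For stability analysis, Kalman conjectured that testing constant slopes suffices [1]. In discrete time this fails already for second-order systems [2].

Existing designs therefore ask for more. Lipschitz observers [3], interval observers [4], [5] and contraction-based designs [6], [7] certify the estimation error along every trajectory that the input might produce. A controller is then attached through a separation principle, as in [8].

For bounded Jacobian plants with nonlinear observations, Khajenejad developed this approach with static [9] and dynamic [10] feedback of the interval bounds, under sufficient matrix inequalities. The work in [10] also reports that the choice of controller affects how tight the intervals are. This raises the question of how much can be gained by using the control for that purpose.

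Probing is a classical idea, found in dual control [11], dither [12] and Coron's return method [13]. It gives local and semiglobal output stabilization in continuous time under observability assumptions on the nonlinear system [14], [15]. Algebraic controllability tests are known for a class of continuous-time conewise linear systems [16]. Conditions on individual linear models suffice for robust state feedback when the plant is itself linear and time-invariant [17]. To our knowledge, no earlier result derives global output feedback for the classes considered here from tests on constant linear models.

*Contributions.* We show that the input can hold the Jacobian nearly constant long enough for a linear observer to work. For known time-invariant plants with known uncertainty bounds, this has three consequences.

- Under a rank condition on products of state matrices, detectability of the constant models is exactly the condition under which every plant in the class can be kept bounded. The bound is linear in the uncertainty and uniform over the class (Theorem 1).
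- For piecewise affine plants, including ReLU networks, controllability and detectability of the constant models suffice for exponential convergence to the noise level. Under the rank condition, the same holds for plants whose Jacobians have radial limits. The decay rate, and the interval width at most times, can be brought arbitrarily close to the worst-case values for linear plants (Theorem 2).
- Separation is a real restriction. Our results cover a three-state plant that has no interval observer of any order valid for all inputs (Section V).

Our constants are not explicit, and we do not optimize the $\mathcal H_\infty$ level.

## II. Preliminaries

*Notation.* The Euclidean norm and its induced norm are $|\cdot|$, closed balls are $\mathbb B(x,r)$, Lebesgue measure is $\operatorname{vol}$, and $\mathbf 1$ is the vector of ones. A Lipschitz map $h$ has a Jacobian $Dh$ almost everywhere (a.e.). Its rescalings are $h_s(x)=h(sx)/s$ for $s>0$. Its mollifications $h^\tau$ converge uniformly to $h$ as $\tau\to0$. If $Dh$ lies a.e. in a compact convex set, then $Dh^\tau$ lies in that set everywhere.

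**Definition 1 (Open Maps).** A map $\Phi$ between Euclidean spaces is *$\gamma$-open* if, for every $u$ and every target $x$, there is $u'$ with $\Phi(u')=x$ and $|u'-u|\le\gamma|x-\Phi(u)|$.

**Definition 2 (Piecewise Affine Maps).** The *cells* of a finite family of hyperplanes are the components of the complement of their union. A continuous map is *piecewise affine* if it is affine on each cell of some such family. It is *conic* if the hyperplanes pass through the origin and the map is linear on each cell.

**Definition 3 (Radial Limits).** A Lipschitz map $h$ has *radial limits* if, for almost every $x$, the matrix $Dh(sx')$ converges as $(s,x')\to(0,x)$ and also converges as $(s,x')\to(\infty,x)$. The limits are taken over points where the Jacobian exists.

Piecewise affine maps have radial limits. So do finite sums of terms $b\,\sigma(a^\top x)$ with $\sigma\in C^1$ and $\sigma'$ convergent at $\pm\infty$.

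We use two classical results.

**Proposition 1 (Ramsey [18]).** For all positive integers $q,N,M$ there is $R$ with the following property. Whenever the $N$-element subsets of $\{1,\dots,R\}$ are colored with $q$ colors, some set of size $M$ has all its $N$-element subsets of one color.

**Proposition 2 (Browder [19]).** Let $X$ be a nonempty compact convex subset of a Euclidean space, and let $F:[a,b]\times X\to X$ be continuous. Then $\{(t,x):F(t,x)=x\}$ has a compact connected subset that meets both $\{a\}\times X$ and $\{b\}\times X$.

## III. Problem Formulation

***System Assumptions.*** Consider the plant

$$x_{k+1}=f(x_k)+Bu_k+w_k,\qquad y_k=g(x_k)+Du_k+v_k, \tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^l$. The initial state and the noises lie in known intervals $\mathcal X_0$, $\mathcal W$ and $\mathcal V$. Put

$$r_0=\max_{x\in\mathcal X_0}|x|,\qquad \delta=\max_{(w,v)\in\mathcal W\times\mathcal V}|(w,v)|.$$

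A controller computes $u_k$ from $y_0,\dots,y_{k-1}$. It may depend on the plant and on the three intervals.

**Assumption 1.** The map $h=(f,g)$ is Lipschitz, $h(0)=0$, and $Dh\in\mathcal J$ a.e. Here $\mathcal J$ is a nonempty compact convex set of matrices $J=\begin{bmatrix}A\\ C\end{bmatrix}$, for example an interval matrix.

Let $\mathcal P$ be the class of these plants, let $\mathcal A$ be the set of upper blocks $A$, and put $\Lambda=1+\max_{J\in\mathcal J}|J|$. The class $\mathcal P$ is invariant under $h\mapsto h_s$. It is closed under locally uniform limits, because the Jacobian condition can be tested on mollifications. By the Arzelà–Ascoli theorem it is therefore compact in that topology.

We consider three conditions.

- **(D)** Every pair $(A,C)$ in $\mathcal J$ is detectable.
- **(C)** Every pair $(A,B)$ with $A\in\mathcal A$ is controllable.
- **(C$_N$)** The matrix $[B,\ A_1B,\ \dots,\ A_1\cdots A_{N-1}B]$ has rank $n$ for all $A_1,\dots,A_{N-1}\in\mathcal A$.

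Condition (C$_N$) implies (C). It holds with $N=n$ if $(A_0,B)$ is controllable and every element of $\mathcal A$ has the form $A_0+BK$. This covers fully actuated plants, matched nonlinearities, and controllable linear dynamics with nonlinear sensors. It also holds for strict-feedback bounds, in which $B$ is the last unit vector and each $A$ is lower Hessenberg with nonzero superdiagonal entries.

Let $\lambda_*$ be the largest modulus of an unobservable eigenvalue of a pair in $\mathcal J$, or zero if there is none. By compactness the maximum is attained, so (D) is equivalent to $\lambda_*<1$.

**Problem 1.** Determine from $\mathcal J$ and $B$ when every plant in $\mathcal P$ admits a controller with uniformly bounded state intervals. Determine also how fast and how far these intervals can be tightened.

## IV. Proposed Control Design

**Definition 4 (Framers).** Given a controller, sequences $\underline x_k,\overline x_k$ computed from $y_0,\dots,y_{k-1}$ are *closed-loop framers* if $\underline x_k\le x_k\le\overline x_k$ for all admissible initial states and noises. The *tightest framers* are the coordinatewise extremes of the states consistent with the measurements. An *interval observer* supplies framers for every input sequence, with width bounded in terms of the initial width and the noise bounds.

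**Definition 5 (Frozen Loop).** Let $P=T+2N$. An *$(N,T,\varepsilon)$-loop of radius $\rho$* consists of a noise-free trajectory $\xi_{k+1}=f(\xi_k)+B\nu_k$ with $\xi_0=\xi_P=0$, and a matrix $J\in\mathcal J$, such that

$$|h(\xi_k+e)-h(\xi_k)-Je|\le\varepsilon|e|\quad\text{for }|e|\le\rho,\quad N\le k<N+T. \tag{2}$$

These $T$ times form the *frozen window*. The *size* of the loop is $\max_k(|\xi_k|+|\nu_k|)$.

Multiplying a loop of $h_s$ by $s$ gives a loop of $h$, with radius and size multiplied by $s$.

The design has three steps.

**(i) Framing along a loop.** A linear controller contracts the uncertainty along any loop with a long frozen window.

**(ii) Constructing loops.** We find loops with $T$ arbitrarily large and $N$ fixed, first under (C$_N$) and then, for conic maps, under (C).

**(iii) Choosing the amplitude.** We scale the loops to the uncertainty and concatenate them.

### A. Interval Framers

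Given a loop with matrix $J$, apply $u_k=\nu_k$ outside the frozen window. Inside it, start from $z_N=0$ and apply

$$\begin{aligned}u_k&=\nu_k+Kz_k,\\ z_{k+1}&=(A+BK-LC)z_k+L\big(y_k-Du_k-g(\xi_k)\big).\end{aligned}\tag{3}$$

**Lemma 1 (One Cycle).** Assume (C) and (D), and fix $N$ and $\lambda\in(\lambda_*,1)$. There are constants $\kappa\ge1$, $\varepsilon_0>0$ and $T_0$, and gains $K,L$ for each $J\in\mathcal J$, with the following property. Take any $(N,T,\varepsilon)$-loop with $T\ge T_0$, $\varepsilon\le\varepsilon_0$ and radius at least $\kappa(r+\delta)$. If $|x_0|\le r$ and $|(w_k,v_k)|\le\delta$, then

$$\begin{gathered}|x_k-\xi_k|+|u_k-\nu_k|\le\kappa(r+\delta),\qquad 0\le k<P,\\ |x_P|\le\lambda^Pr+\kappa\delta,\qquad \lambda^P\le\tfrac12 .\end{gathered}\tag{4}$$

In particular, $\xi_k\pm\kappa(r+\delta)\mathbf 1$ are framers during the cycle.

*Proof.* The matrix

$$\Gamma=\begin{bmatrix}A&BK\\ LC&A+BK-LC\end{bmatrix}$$

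has the eigenvalues of $A+BK$ and $A-LC$. For each $J$, we can choose gains and a vector norm in which $\Gamma$ has norm less than $\lambda$. The same choice works near $J$. By compactness there are $M\ge1$ and $\lambda_0\in(0,\lambda)$ such that each $J$ has gains with $|K|,|L|\le M$ and $|\Gamma^j|\le M\lambda_0^j$ for all $j$. Choose $\varepsilon_0$ so that $\lambda_1=\lambda_0+M^2\varepsilon_0<\lambda$.

Put $e_k=x_k-\xi_k$ and $\zeta_k=(e_k,z_k)$. In the frozen window, as long as $|e_k|\le\rho$,

$$|\zeta_{k+1}-\Gamma\zeta_k|\le M(\varepsilon|\zeta_k|+\delta).$$

Variation of constants and the discrete Gronwall inequality give

$$|\zeta_{N+j}|\le M\lambda_1^j|e_N|+\frac{M^2\delta}{1-\lambda_1}.$$

At the other $2N$ times, $|e_{k+1}|\le\Lambda|e_k|+\delta$. These estimates give the first line of (4), with $\kappa$ independent of $T$ and $\varepsilon$. By induction on $k$, they also justify the requirement $|e_k|\le\rho$. Finally,

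$$|x_P|\le M\Lambda^{2N}\lambda_1^Tr+\kappa\delta,$$

and $M\Lambda^{2N}\lambda_1^T\le\lambda^{T+2N}\le\frac12$ for all large $T$. ∎

### B. Freezing the Jacobian

We begin with a version of the fixed-point method for nonlinear controllability [20].

**Lemma 2 (Openness).** Let $\mathcal M$ be a compact set of surjective matrices. Let $\Phi$ be a locally uniform limit of maps $\Phi^\tau$ satisfying

$$\Phi^\tau(u')-\Phi^\tau(u)=M^\tau(u,u')(u'-u),$$

where $M^\tau$ is continuous with values in $\mathcal M$. Then $\Phi$ is $\gamma$-open for $\gamma=\max_{M\in\mathcal M}|M^\dagger|$, where $M^\dagger$ is the pseudoinverse.

*Proof.* The map $u'\mapsto u+M^\tau(u,u')^\dagger(x-\Phi^\tau(u))$ is continuous and takes values in $\mathbb B(u,\gamma|x-\Phi^\tau(u)|)$. By Brouwer's theorem it has a fixed point, which satisfies $\Phi^\tau(u')=x$. Now take a convergent subsequence as $\tau\to0$. ∎

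Let $\Phi_x(u)$ be the noise-free state reached from $x$ under $u\in\mathbb R^{mN}$. The difference of two trajectories of $f^\tau$ obeys a linear recursion whose matrices are averages of $Df^\tau$ over segments. These matrices lie in $\mathcal A$ and depend continuously on the inputs. Hence, under (C$_N$), all the maps $\Phi_x$ are $\gamma$-Lipschitz and $\gamma$-open, with one constant $\gamma$ for all $x$ and all plants.

Such maps are called Lipschitz quotients [21]. The next lemma shows that they cannot concentrate volume on small sets. The second half of its proof is a covering argument of Calderón–Zygmund type.

**Lemma 3 (Small Preimages).** Let $Q=[0,1]^d$. Let $\theta(\eta)$ be the supremum of $\operatorname{vol}(Q\cap\Phi^{-1}(Z))$ over all $\gamma$-Lipschitz, $\gamma$-open maps $\Phi:\mathbb R^d\to\mathbb R^n$ and all open $Z$ with $\operatorname{vol}Z\le\eta$. Then $\theta(\eta)\to0$ as $\eta\to0$.

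*Proof.* The limit $\theta_0$ exists by monotonicity. We show that $\theta_0<1$ and $\theta_0\le\theta_0^2$.

Suppose $\theta_0=1$. Choose $\Phi_i$ and $Z_i$ with $\operatorname{vol}Z_i\to0$ and $\operatorname{vol}(Q\setminus\Phi_i^{-1}(Z_i))\to0$. After translating the targets and passing to a subsequence, $\Phi_i$ converges locally uniformly to a $\gamma$-Lipschitz, $\gamma$-open map $\Phi$.

Take an interior point $u_*$ of $Q$ at which $\Phi$ is differentiable. By openness its derivative is surjective. Split the coordinates as $u=(u',u'')$ so that $M=\partial\Phi/\partial u'(u_*)$ is invertible. Fix a small $t>0$, and put $E'=\mathbb B(u_*',t)$ and $E''=\mathbb B(u_*'',t^2)$. For large $i$,

$$|\Phi_i(u',u'')-\Phi(u_*)-M(u'-u_*')|\le\frac{t}{2|M^{-1}|}\quad\text{on }E'\times E''\subset Q.$$

Let $O=\mathbb B(\Phi(u_*),t/(2|M^{-1}|))$. For $x\in O$ and $u''\in E''$, the map $u'\mapsto u'+M^{-1}(x-\Phi_i(u',u''))$ sends $E'$ into itself, and so has a fixed point. Thus $O\subset\Phi_i(E'\times\{u''\})$, which gives

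$$\operatorname{vol}O\le\operatorname{vol}Z_i+\gamma^n\operatorname{vol}\{u'\in E':\Phi_i(u',u'')\notin Z_i\}.$$

Integrating over $E''$ (if $d>n$) and letting $i\to\infty$ gives a contradiction. Hence $\theta_0<1$.

Now fix an admissible pair $\Phi,Z$ with $\eta$ small. Let $Z'$ be the union of all open balls in which $Z$ has density greater than $\sqrt\eta$. Then $Z'$ is open and contains $Z$. The Vitali covering lemma gives $\operatorname{vol}Z'\le3^n\sqrt\eta$. Since $\theta_0<1$, we have $\Phi(Q)\not\subset Z'$.

Consider the maximal dyadic cubes $Q'\subset Q$ with $\Phi(Q')\subset Z'$. They cover $Q\cap\Phi^{-1}(Z)$, and their total volume is at most $\theta(3^n\sqrt\eta)$. If $Q'$ has side $\ell$, its parent contains a point $u$ with $\Phi(u)\notin Z'$. The open ball of radius $3\gamma\sqrt d\,\ell$ about $\Phi(u)$ contains $\Phi(Q')$, and $Z$ has density at most $\sqrt\eta$ in it.

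Rescale the domain and the target by $1/\ell$. It follows that at most a fraction $\theta(c\sqrt\eta)$ of $Q'$ is mapped into $Z$, where $c$ depends only on $\gamma,d,n$. Therefore

$$\theta(\eta)\le\theta(3^n\sqrt\eta)\,\theta(c\sqrt\eta),$$

and so $\theta_0\le\theta_0^2$. ∎

We can now freeze the Jacobian. If successive inputs grow very rapidly, the Jacobian is determined, up to a small error, by the last $N$ of them. Ramsey's theorem then yields a long run of nearly equal Jacobians. Alon and Feldheim [22] use Ramsey theory in the same way for sliding-window processes.

**Lemma 4 (Freezing).** Assume (C$_N$). Let $h\in\mathcal P$, $T\ge1$ and $\varepsilon>0$, and let $Z$ be a null set. There are $J\in\mathcal J$ and a noise-free trajectory with $\xi_0=0$ such that

$$\xi_k\notin Z,\qquad Dh(\xi_k)\text{ exists},\qquad |Dh(\xi_k)-J|<\varepsilon$$

for $N\le k<N+T$. Consequently, $h$ has an $(N,T,\varepsilon)$-loop of some positive radius.

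*Proof.* Enlarge $Z$ to a Borel null set outside which $Dh$ exists and lies in $\mathcal J$. Partition $\mathcal J$ into $q$ Borel sets of diameter less than $\varepsilon$. For $x\notin Z$, let the color $\chi(x)$ be the part containing $Dh(x)$. Give all of $Z$ the first color.

Let $U\in\mathbb R^{mN}$ be a random vector with a bounded, compactly supported density. We claim that

$$\Pr[\chi(\Phi_x(U))\ne\chi(\Phi_0(U))]\to0\quad\text{as }x\to0. \tag{5}$$

For $|x|\le1$, all the points $\Phi_x(U)$ lie in one ball. Within this ball, choose a compact subset of each color class so that the remainder has small volume. By Lemma 3, the probability that $\Phi_x(U)$ lies in the remainder is small, uniformly in $x$. The compact sets are a positive distance apart, and $|\Phi_x-\Phi_0|\le\Lambda^N|x|$. This proves (5). Lemma 3 also gives $\Pr[\Phi_x(U)\in Z]=0$ for every $x$.

Take $R$ from Proposition 1 with $M=N+T$. Let $U_1,\dots,U_R$ be independent, with $U_i$ uniform on $\mathbb B(0,\sigma_i)\subset\mathbb R^m$. The radii $\sigma_1\ge\dots\ge\sigma_R>0$ are chosen below. For $I\subset\{1,\dots,R\}$, let $X_I$ be the state reached from the origin by applying the inputs $U_i$, $i\in I$, in decreasing order of index.

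Suppose $|I|>N$. Let $I'$ consist of the $N$ smallest elements of $I$, and put $j=\max I'$. Then

$$X_I=\Phi_x(U_{I'}),\qquad X_{I'}=\Phi_0(U_{I'}),\qquad x=X_{I\setminus I'}.$$

The state $x$ is independent of $U_{I'}$ and satisfies $|x|\le R\Lambda^R|B|\sigma_{j+1}$. The law of $U_{I'}$ depends only on $\sigma_1,\dots,\sigma_j$. By (5), we can therefore choose the radii successively so that

$$\Pr[\chi(X_I)\ne\chi(X_{I'})]<2^{-R}\quad\text{for every such }I.$$

By the union bound, there is a realization in which all these pairs of colors agree and no $X_I$ with $|I|\ge N$ lies in $Z$. Fix it, and color each $N$-element set $I'$ by $\chi(X_{I'})$. Let $H$ be a set of size $N+T$ given by Proposition 1, and apply the inputs indexed by $H$ in decreasing order. From time $N$ onward, each state has the form $X_I$ with $I'\subset H$. These states all have the same color, and we take $J$ in the corresponding part of $\mathcal J$.

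Differentiability at these finitely many states gives (2) for some $\rho>0$. Since every $\Phi_x$ is surjective, $N$ further inputs return $\xi_{N+T}$ to the origin. ∎

### C. Loops from Controllability of the Constant Models

For conic maps, (C$_N$) can be replaced by (C). Let $\pi$ be the orthogonal projection onto $(\operatorname{im}B)^\perp$. A transition from $x$ to $x'$ is possible exactly when $\pi x'=\pi f(x)$.

By (C) and the Hautus test, $\pi(\mu I-A)$ maps onto $(\operatorname{im}B)^\perp$ for all real $\mu$ and all $A\in\mathcal A$. Taking $\mu=0$, Lemma 2 shows that $\pi f$ is $\gamma_0$-open, with one constant $\gamma_0\ge1$ for all plants.

**Lemma 5 (Conic Dynamics).** Assume (C). Let $f$ be conic for a family $\mathcal H$ of hyperplanes, with Jacobians in $\mathcal A$.

(a) There are $N$ and $c$ such that any $x$ can be steered to any $x'$ in $N$ steps, with inputs bounded by $c(|x|+|x'|)$.

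(b) There are arbitrarily long trajectories contained in a single cell of $\mathcal H$.

*Proof.* Call a unit vector $p$ a *steady direction of rate* $\mu>0$ if $f(p)+Bu_p=\mu p$ for some $u_p$. Then $\mu^kp$ is a trajectory.

Let $f_p$ be the one-sided directional derivative of $f$ at $p$. It is conic for the hyperplanes of $\mathcal H$ that contain $p$. Its linear pieces are pieces $A$ of $f$ with $Ap=f(p)$. Moreover,

$$f(sp+z)=sf(p)+f_p(z)\quad\text{when }s>0\text{ and }|z|/s\text{ is small}. \tag{6}$$

Hence adding a sufficiently small finite trajectory of $f_p$ to $\mu^kp$ gives a trajectory of $f$.

*Part (b).* We use induction on the number of hyperplanes. There is nothing to prove if $\mathcal H$ is empty. Otherwise let $V$ be the intersection of the hyperplanes, and let $A$ be any piece of $f$. Then $f=A$ on $V$.

For $\mu>\Lambda$ and any $u$, the equation $\mu p=f(p)+Bu$ has a solution by the contraction principle. If all these solutions were in $V$, they would equal $(\mu I-A)^{-1}Bu$. By controllability such vectors span $\mathbb R^n$, whereas $V\ne\mathbb R^n$. So there is a steady direction $p\notin V$.

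Fewer hyperplanes contain $p$. By induction, $f_p$ has a trajectory $z_k$ of any prescribed length in one of their cells. For small $t>0$, the trajectory $\mu^kp+tz_k$ lies in one cell of $\mathcal H$.

*Part (a).* We use induction on $n$, over all pairs $(\mathcal A,B)$ satisfying (C). The case $n=0$ is trivial.

*Step 1: steering near a steady direction.* Put $\tilde f(z)=f_p(z)+Bu_pp^\top z$. It has the same state trajectories as $f_p$, and

$$\tilde f(z+tp)=\tilde f(z)+t\mu p\qquad(t\in\mathbb R).$$

It therefore induces a conic map on $\mathbb R^n/\mathbb Rp$. The Jacobians of that map lie in the compact convex set induced by the matrices $A+Bu_pp^\top$ with $A\in\mathcal A$ and $Ap=f(p)$. Feedback and passage to a quotient preserve controllability, so the induction hypothesis applies, with some horizon $N'$.

Lifting to $\mathbb R^n$, we obtain for each $z$ two trajectories of $f_p$, with states and inputs of size $O(|z|)$. The first goes from $z$ to a multiple of $p$. The second goes from $0$ to $z+tp$ for some $t$. After subtracting $t\mu^{k-N'}p$, the second goes from a multiple of $p$ to $z$.

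Add $\mu^kp$ to the first trajectory and $\mu^{k-N'}p$ to the second, and use (6). It follows that $p$ has a neighborhood $\mathcal U_p$ whose points can be steered to, and reached from, the open ray through $p$. This takes $N'$ steps, with bounded states and inputs.

*Step 2: connecting growing and shrinking directions.* Fix $\mu_+>\Lambda$ and $0<\mu_-<1/\gamma_0$. The kernel of $\pi(\mu I-A)$ has constant dimension $\operatorname{rank}B\ge1$ on $[\mu_-,\mu_+]\times\mathcal A$. A vector bundle over a compact convex set is trivial, so we can choose a unit vector $p(\mu,A)$ in this kernel continuously.

Apply Proposition 2 to

$$(\mu,A)\longmapsto\int_0^1Df^\tau\big(t\,p(\mu,A)\big)\,dt\in\mathcal A.$$

At a fixed point, $p=p(\mu,A)$ satisfies $Ap=f^\tau(p)-f^\tau(0)$. We obtain a compact connected set of pairs $(\mu,p)$, with $\mu$ taking both values $\mu_\pm$, on which

$$|p|=1,\qquad \pi\big(\mu p-f^\tau(p)+f^\tau(0)\big)=0.$$

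Take a subsequential Hausdorff limit as $\tau\to0$. This gives a connected set of steady directions containing directions $p_\pm$ of rates $\mu_\pm$.

By homogeneity, mutual reachability of rays is an equivalence relation on this set. Its classes are relatively open by Step 1, so there is only one class. In particular, $p_+$ can be steered to a positive multiple of $p_-$.

*Step 3: arbitrary endpoints.* Start from $|x|\le1$ and apply the inputs $\mu_+^ku_{p_+}$. Then $|x_k-\mu_+^kp_+|\le2\Lambda^k$. Hence $\mu_+^{-k}x_k\in\mathcal U_{p_+}$ at a time independent of $x$. By Steps 1 and 2, $x$ can be steered to the open ray through $p_-$.

Next let $|x'|\le1$. Openness of $\pi f$ gives a trajectory ending at $x_0=x'$ with

$$|x_{-k}-\mu_-^{-k}p_-|\le2\gamma_0^k.$$

Hence $\mu_-^kx_{-k}\in\mathcal U_{p_-}$ at a time independent of $x'$. So $x'$ can be reached from the same open ray. Both constructions take a fixed time and have bounded states and inputs.

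Take $x=x'=0$ and rescale. This shows that every point of the ray can be reached from the origin and steered to it, in a fixed time and with inputs proportional to its norm. We can thus go from $x$ to the ray, then to the origin, back to the ray, and finally to $x'$. Homogeneity gives (a). ∎

### D. Control Design

**Theorem 1 (All Bounded Jacobian Plants).** Suppose (C$_N$) holds for some $N$. The following are equivalent.

(a) Every pair $(A,C)$ in $\mathcal J$ is detectable.

(b) For every plant in $\mathcal P$ and all $\mathcal X_0,\mathcal W,\mathcal V$, some controller keeps every closed-loop state trajectory bounded.

(c) There is $c$, depending only on $\mathcal J$ and $B$, with the following property. For every plant in $\mathcal P$ and all $\mathcal X_0,\mathcal W,\mathcal V$, there is a periodic affine controller of order $n$ with closed-loop framers satisfying

$$|\underline x_k|+|\overline x_k|+|u_k|\le c(r_0+\delta),\qquad k\ge0.$$

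*Proof.* Clearly (c) implies (b).

Suppose (a) fails. Take a linear plant in $\mathcal P$ and $p\ne0$ with $Ap=\mu p$, $Cp=0$ and $|\mu|\ge1$, where $p$ is real if $\mu$ is real. Put $\zeta=\mu/|\mu|$. From $x_0=0$, the two disturbances $w_k=\pm\operatorname{Re}(\zeta^{k+1}p)$ produce the same measurements and inputs under any controller. The resulting states differ by $2\operatorname{Re}(\zeta^kp)\sum_{j<k}|\mu|^j$, which is unbounded. So (b) fails.

Now assume (a). Fix $\lambda\in(\lambda_*,1)$ and the constants of Lemma 1. By Lemma 4, each $h\in\mathcal P$ has an $(N,T_0,\varepsilon_0)$-loop, with some radius $\rho_h$ and size $S_h$. Put

$$\alpha_h=\frac{\rho_h}{\kappa(4\kappa+2)},\qquad \mathcal N_h=\{h'\in\mathcal P:|h'-h|<\alpha_h\text{ on }\mathbb B(0,S_h+\rho_h)\}.$$

Apply the controller of this loop periodically to a plant $h'\in\mathcal N_h$ with $r_0,\delta\le\alpha_h$. While the state stays in the indicated ball, we may regard it as a trajectory of $h$ with noise at most $2\alpha_h$. Use (4) with $r=4\kappa\alpha_h$. By induction on time, $|x_k-\xi_k|+|u_k-\nu_k|\le\rho_h$ throughout the cycle, so the state does stay in the ball. Also $|x_P|\le4\kappa\alpha_h$, so the same bound holds in every cycle.

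By compactness, finitely many of the open sets $\mathcal N_h$ cover $\mathcal P$. Let $\alpha$ be the smallest of their constants $\alpha_h$. Given any plant $h'$ and $r_0+\delta>0$, put $s=(r_0+\delta)/\alpha$. Dividing all signals by $s$ gives the plant $h'_s\in\mathcal P$, with initial state and noise bounded by $\alpha$. One of the finitely many controllers applies to it. Scaling back gives (c), with framers $s(\xi_k\pm\rho_h\mathbf 1)$. If $r_0+\delta=0$, use $u=0$. ∎

**Remark 1.** Up to amplitude scaling, finitely many periodic affine controllers serve the whole class. The model is needed only to select one of them.

To describe how tight the intervals can be, let $\omega_i$ be the supremum of the $i$th coordinate of $e_0$ over all $J\in\mathcal J$ and all bounded sequences $(e_k)_{k\le0}$ satisfying

$$e_{k+1}-Ae_k\in\mathcal W-\mathcal W,\qquad Ce_k\in\mathcal V-\mathcal V,\qquad k<0. \tag{7}$$

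This quantity involves only linear time-invariant plants. It is finite under (D), because the matrices $A-LC$ can be chosen uniformly stable with bounded $L$.

**Theorem 2 (Convergence, Rate and Width).** Assume (D). Let $h\in\mathcal P$, and suppose that either

1. $h$ is piecewise affine and (C) holds, or
2. $h$ has radial limits and (C$_N$) holds for some $N$.

Then the following statements hold.

(a) For each $\lambda\in(\lambda_*,1)$ there is $c$, which may depend on the plant, such that for all $\mathcal X_0,\mathcal W,\mathcal V$ some time-varying affine controller of order $n$ has closed-loop framers satisfying

$$|\underline x_k|+|\overline x_k|+|u_k|\le c(\lambda^kr_0+\delta),\qquad k\ge0. \tag{8}$$

(b) Fix $\mathcal W$ with nonempty interior, $\mathcal V$, and $\eta>0$. At the cost of increasing $c$, the controller can be chosen so that the tightest framers have width at most $\omega_i+\eta$ in each coordinate $i$. This holds on a set of times that is independent of the noise and has lower density at least $1-\eta$.

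(c) Both bounds are sharp over the class. If $\lambda_*>0$, some linear plant in $\mathcal P$ violates (8) for every $\lambda<\lambda_*$, whatever the controller. For each $i$ and each $\mathcal W,\mathcal V,\eta$ as in (b), some linear plant in $\mathcal P$ has worst-case framer width at least $\omega_i-\eta$ in coordinate $i$ at all large times, whatever the controller.

*Proof.* We first establish the following property.

> (L) There is $N$ such that, for all $T\ge n$ and $\varepsilon>0$, there is $c_0$ for which $h$ has an $(N,T,\varepsilon)$-loop of every radius $\rho>0$, with size at most $c_0\rho$.

It suffices to find loops of $h_s$ with fixed radius and bounded size, for all small $s$ and for all large $s$. Rescaling then covers all small and all large radii, and one fixed large loop covers the intermediate radii.

Consider either limit, $s\to0$ or $s\to\infty$. In both cases of the theorem, $h$ has radial limits. By bounded convergence, every limit point of $h_s$ in $\mathcal P$ has the radial limit as its Jacobian a.e. Hence $h_s$ converges locally uniformly to a single plant $h_*=(f_*,g_*)$.

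*Case 1.* Translate the hyperplanes of $h$ to the origin, and call the resulting family $\mathcal H$. On any compact subset of a cell of $\mathcal H$, the map $h_s$ is affine for $s$ near the limit, with a matrix that depends only on the cell. Thus $h_*$ is conic for $\mathcal H$.

By Lemma 5, $f_*$ has a trajectory with $\xi_0=\xi_P=0$ and with $\xi_N,\dots,\xi_{N+T}$ in one cell. The horizon $N$ is independent of $T$. By waiting at the origin, we may use the same $N$ for both limits. Choose $\rho$ so that the balls $\mathbb B(\xi_k,2\rho)$, $N\le k\le N+T$, lie in this cell.

Apply the same inputs to $f_s$ up to time $N+T$. The resulting states converge to $\xi_k$. Next, work backward from the origin at time $P$. The $\gamma_0$-openness of $\pi f_s$ gives a trajectory of $f_s$ on $[N+T,P]$, with bounded inputs, that also converges to $\xi_k$.

The mismatch between the two trajectories at time $N+T$ tends to zero. On the chosen balls, $f_s$ is affine with a fixed controllable pair $(A,B)$. A vanishing change in the last $n$ inputs of the window therefore removes the mismatch. This gives loops of radius $\rho$ and bounded size, for which the left side of (2) is zero.

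*Case 2.* Apply Lemma 4 to $h_*$, taking for $Z$ the null set where the radial limit fails to exist or differs from $Dh_*$. By Definition 3, there is $\rho>0$ such that $|Dh_s-J|\le\varepsilon$ a.e. on the balls $\mathbb B(\xi_k,2\rho)$ of the frozen window, for $s$ near the limit. Under the same inputs, the states of $f_s$ converge to $\xi_k$, so they eventually satisfy (2). Uniform openness of $\Phi_x$ closes the loop with bounded inputs. This proves (L).

*Part (a).* Take $T\ge\max(T_0,n)$ and $\varepsilon\le\varepsilon_0$, and define $r_{j+1}=\lambda^Pr_j+\kappa\delta$. In cycle $j$, use (3) with a loop of radius $\kappa(r_j+\delta)$ from (L), or use $u=0$ if this radius is zero. By Lemma 1,

$$|x_{jP}|\le r_j\le\lambda^{jP}r_0+2\kappa\delta.$$

During the cycle, the framers and inputs are bounded by a constant times $r_j+\delta$. This proves (8).

*Part (b).* In all late cycles $r_j\le3\kappa\delta$, so the state is within $b=\kappa(3\kappa+1)\delta$ of the loop. The number $b$ does not depend on $T$ or $\varepsilon$.

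Take two admissible trajectories with the same past measurements. Their difference is bounded by $2b$. By (2), it satisfies the constraints in (7), up to an error $2\varepsilon b$, during the frozen window.

There are $t_0$ and $\varepsilon>0$ such that every sequence with these two properties over $t_0$ steps ends with $i$th coordinate at most $\omega_i+\eta$, for all $i$ and all $J$. Otherwise, letting $t_0\to\infty$ and $\varepsilon\to0$ along a diagonal subsequence would give a bounded solution of (7) that contradicts the definition of $\omega_i$.

The width bound therefore holds at $T-t_0$ or more times in each late cycle. It remains to choose $T$ with $(T-t_0)/(T+2N)\ge1-\eta$.

*Part (c).* Take a linear plant with an unobservable eigenvalue of modulus $\lambda_*>0$, and let $\delta=0$. Two initial states that differ along this mode produce the same measurements. Their distance stays above a positive multiple of $\lambda_*^k$, which proves the first claim.

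For the second, take $J$ and a bounded solution $e$ of (7) whose value $e_0$ has $i$th coordinate greater than $\omega_i-\eta$. For $\beta\in(0,1)$, put

$$e'_j=\beta\,\frac jk\,e_{j-k},\qquad 0\le j\le k.$$

Then $e'_0=0$ and $Ce'_j\in\mathcal V-\mathcal V$ for $j<k$. Moreover, $e'_{j+1}-Ae'_j$ lies within $O(1/k)$ of $\beta(\mathcal W-\mathcal W)$, and hence in $\mathcal W-\mathcal W$ for large $k$. So under any controller, two admissible noise sequences give the same measurements before time $k$ and final states that differ by $\beta e_0$. Take $\beta$ close to one. ∎

## V. Illustrative Examples

Let $\mathbf e_i$ be the unit vectors of $\mathbb R^3$, and let $\Pi$ be the cyclic permutation $\mathbf e_1\mapsto\mathbf e_2\mapsto\mathbf e_3\mapsto\mathbf e_1$. Consider (1) with

$$f(x)=3\Pi x,\qquad B=\mathbf e_1,\qquad D=0,\qquad g(x)=x_2+\psi(x_1-x_2),$$

where $\psi(0)=0$ and the slope of $\psi$ lies in a bounded interval. In the coordinates $(x_1-x_2,x_2,x_3)$, the set $\mathcal J$ is an interval matrix. Condition (C$_3$) holds.

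The constant models have $C=(t,1-t,0)$ with $t$ real. The eigenvectors of $\Pi$ are $(1,\zeta,\zeta^2)$ with $\zeta^3=1$, and $t+(1-t)\zeta$ never vanishes. Hence every constant model is observable, and Theorem 1 applies however wide the slope interval is.

*Separation can be impossible.* Let $\psi(s)=\min(s,0)$, so that $g(x)=\min(x_1,x_2)$. With zero input and zero noise, every initial state $a\mathbf e_1$ with $a\ge0$ gives $y\equiv0$, while $|x_k|=3^ka$. If $\mathcal X_0$ is a neighborhood of the origin, the plant therefore has no interval observer of any order or structure. Moreover, every controller that answers $y\equiv0$ with $u\equiv0$ lets some trajectory diverge.

Nevertheless, Theorem 2 gives (8) for every $\lambda\in(0,1)$. This also explains why (8) involves the known bounds $r_0$ and $\delta$ instead of the actual initial state and noise: the controller must probe even when both are zero.

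*Convergence can fail without radial limits.* Let $\psi$ have slope $0$ on $(2j,2j+1)$ and slope $1$ on $(2j+1,2j+2)$, for all integers $j$. Every segment of length $3$ parallel to a coordinate axis contains a unit segment on which $g$ is constant. Whatever the input, the dynamics map that unit segment to another axis-parallel segment of length $3$.

If $\mathcal X_0$ contains such a segment, the worst-case framer width is at least $3$ at all times, under every controller and with no noise. Thus the bound in Theorem 1 cannot be strengthened to (8) for all plants.

*A counterexample to Kalman's test can be driven to rest without a sensor.* Let $g=0$, $B=(0,1)^\top$ and

$$f(x)=(x_2,\ \phi(x_2)-0.9x_1),\qquad \phi(s)=\min(-1.8s,\,-0.5s).$$

Maps of this type are studied in [23]. The constant models have characteristic polynomials $z^2+az+0.9$ with $0.5\le a\le1.8$, all of which are Schur stable. Yet the unforced orbit

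$$(0,1)\mapsto(1,-1.8)\mapsto(-1.8,0)\mapsto(0,1.62)$$

diverges by homogeneity. Theorem 2 provides a single input sequence that brings all of $\mathcal X_0$ exponentially to an $O(\delta)$ neighborhood of the origin. With $B=0$, the same plant shows that controllability in our theorems cannot be weakened to stabilizability.

## VI. Conclusion and Future Work

A controller can hold the Jacobian of a known time-invariant plant nearly constant, and so make linear detectability tests decisive. For piecewise affine plants, controllability and detectability of the constant models give exponential convergence to the noise level. For general bounded Jacobian plants satisfying (C$_N$), detectability of the constant models exactly characterizes when the whole class can be kept bounded. Both results include plants for which no interval observer can be designed independently of the controller.

It remains open whether (C) can replace (C$_N$) in Theorem 1. Estimating the smallest necessary probing amplitude and extending the results to continuous time are also left for future work.
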